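# Ballot Audits: Instance-Optimal Verification of Barrier Certificates for Reinforcement Learning Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A barrier certificate checked by simulation competes with a simpler procedure: run episodes and count failures. In the FoSeRL framework for certifying policies under sparse action attacks, the barrier is usually the more expensive of the two. We ask whether it has to be, and whether any other kind of witness could do better.

Consider any stochastic system with $H$ transitions whose failure probability lies $\varepsilon$ below a threshold $\delta\le1/2$. We prove that the cheapest sound black-box verifier, given arbitrary untrusted advice, needs
$$\Theta\Big(\big(H/\varepsilon+L^2/\varepsilon^2\big)\ln(1/\beta)\Big)$$
one-step simulator queries at confidence $1-\beta$. Here $L$ is the expected sum of the one-step standard deviations of the conditional failure probability. The characterization holds for each individual system, on arbitrary state spaces, with absolute constants. One fixed verifier attains it using only a barrier function as advice. It resamples transitions by a rule derived from the ballot theorem and estimates no variances.

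The best barrier is never worse than direct testing by more than a constant factor. It can beat every witness-free method by a factor of order $\delta/\varepsilon$, and no larger gain is possible. For finite systems we also determine the exact optimal cost as $\beta\to0$.

## 1 Introduction

A policy deployed on a physical system may have to withstand perturbations of its actions. When no analytical model exists, the evidence that it does so comes from a simulator, and the cost of a guarantee is the number of simulator steps behind it.

Taheri et al. (2026) introduce FoSeRL for this purpose. They couple an attacked episode with its nominal counterpart and bound the probability that the return gap exceeds a tolerance. Their verifier checks a learned barrier by drawing a fixed batch of successors at every visited state. For a drift-free barrier with contraction factor $\kappa=1$, its Hoeffding margin is charged at all $T$ steps. Resolving a reliability margin $\varepsilon$ then takes order $T^2/\varepsilon^2$ successors per state. The authors observe that a binomial test of the terminal outcome can be both tighter and cheaper, and they locate the barrier's value in its diagnostic structure.

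This leaves a question about the witness itself. A proof should be easier to check than a claim is to establish unaided. *How much simulation can a barrier save, and could any other witness save more?*

**Contributions.** We answer both parts for every system.

***(i)*** We lower-bound the cost of every sound verifier, including one that is handed the true transition kernels as untrusted advice. The bound is given by a relative-entropy robustness radius and is asymptotically exact for finite systems (Theorem 1).

***(ii)*** We give a barrier verifier that matches this bound up to an absolute constant, at finite confidence and without assumptions on dimension or regularity (Theorems 2 and 3). Barrier functions are therefore optimal witnesses.

***(iii)*** We show that the largest possible advantage over witness-free verification has order $\delta/\varepsilon$ (Theorem 4). For loops with bounded memory, the attack cardinality replaces the horizon in the $\varepsilon^{-2}$ term.

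**Related work.** Stochastic barriers (Prajna et al., 2007) and statistical model checking (Younes and Simmons, 2002) are the two approaches compared here. Giacobbe et al. (2026) and Cao et al. (2026) monitor certificates along observed executions. Our benchmark is a statistical analogue of randomized certificate complexity (Aaronson, 2008).

Our lower bound starts from the change-of-measure method of Chernoff (1959) and Garivier and Kaufmann (2016). The closest result we know is that of Ariu et al. (2025). They describe the asymptotic cost of testing a policy's value in a tabular discounted model through a non-convex program. Yanambaka Venkata et al. (2026) obtain asymptotically optimal allocations for checkpointed sequences of milestones. In our setting, we reduce the optimization over allocations to a robust dynamic program. We also give a matching bound that is non-asymptotic and independent of the number of states.

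Using a value function to reduce variance is classical (Henderson and Glynn, 2002), as is sampling in proportion to standard deviations (Neyman, 1934; Mukherjee et al., 2022). Together these suggest the term $L^2/\varepsilon^2$ when the local variances are known. Our verifier attains it without knowing them. It uses a fluctuation identity going back to Kac (1954) and Spitzer (1956); see Takács (1967). The conservative treatment of unfinished simulation streams follows Gandy and Rubin-Delanchy (2013), and Lemma 3 adapts the good-prefix argument of Taheri et al. (2026).

## 2 Problem Formulation

All proofs are in the appendix. We write $a^+=\max\{a,0\}$, and $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli laws. Throughout, $0<\delta\le1/2$ and $0<\beta\le1/16$.

**Definition 1 (System).** Fix $H\ge1$, standard Borel spaces $\mathcal Z_0=\{o\},\mathcal Z_1,\dots,\mathcal Z_H$, and a measurable failure indicator $Y:\mathcal Z_H\to\{0,1\}$. Each $\mathcal Z_t$ with $t\ge1$ contains a failed state $\dagger$, and $Y(\dagger)=1$. A *system* $P$ is a sequence of kernels $P_t$ from $\mathcal Z_t$ to $\mathcal Z_{t+1}$ for which $\dagger$ is absorbing. It generates an episode $Z_0,\dots,Z_H$ with failure probability $p(P)=\mathbb E\,Y(Z_H)$.

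The true system need never visit $\dagger$. This state expresses that a black-box verifier cannot exclude a fatal transition in advance.

To recover FoSeRL's operational problem, take $H=T+1$ and $\delta=1-\rho$, where $\rho$ is the target reliability. The first transition draws the attack $\upsilon$ and the initial state. Thereafter
$$Z_{t+1}=(\upsilon,x^0(t),x^a(t),z(t))$$
records the attack, the nominal and attacked states, and the running return gap. Failure means $z(T)>\alpha$, where $\alpha$ is the tolerance.

**Assumption 1 (Simulator access).** A query names $(0,o)$, or a pair $(t,z)$ with $t<H$ that the simulator has already returned. The answer is a fresh draw from $P_t(\cdot\mid z)$.

**Definition 2 (Sound verifier).** A verifier is a randomized, adaptive querying procedure. It may accept, stop inconclusively, or run forever. Its number of queries is $Q$. It is *sound* if it accepts every system $P'$ with $p(P')>\delta$ with probability at most $\beta$.

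**Problem 1 (Cost of certification).** Given $P$ with $p=p(P)=\delta-\varepsilon$ and $\varepsilon>0$, determine
$$Q^*_\beta(P)=\inf\{\mathbb E_PQ:\text{ the verifier is sound and accepts }P\text{ almost surely}\}.$$

The verifier in this infimum may be designed for $P$. The infimum therefore covers every possible witness, including barriers, sampling plans and complete models. Soundness requires that an incorrect witness cannot raise the false-acceptance probability above $\beta$.

The baseline is direct testing, which uses only the outcomes of independent episodes. Since
$$\frac{\varepsilon^2}{2\delta}\le\mathrm{kl}(p,\delta)\le\frac{2\varepsilon^2}{\delta},\tag{1}$$
a direct test designed for margin $\varepsilon$ costs $\Theta(H\delta\varepsilon^{-2}\ln(1/\beta))$ queries.

## 3 Methodology

We first define the quantities that govern the cost of checking a barrier. We then bound what any verifier can achieve.

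**Definition 3 (Witness and barrier).** A *witness function* is a sequence of measurable maps $B_t:\mathcal Z_t\to[0,1]$ with $B_H=Y$. We identify $B_0$ with the number $B_0(o)$. Let $d_t(z)$ and $\sigma_t(z)$ be the mean and standard deviation of
$$B_{t+1}(Z')-B_t(z),\qquad Z'\sim P_t(\cdot\mid z).$$
The *defect* and *total volatility* of $B$ are
$$R_B=\mathbb E\sum_{t<H}d_t(Z_t)^+,\qquad L_B=\mathbb E\sum_{t<H}\sigma_t(Z_t).$$
We call $B$ a *barrier for $P$* if $R_B=0$.

A barrier is a supermartingale along episodes, so it proves $p\le B_0$. An exact FoSeRL certificate $(\widetilde B,b_1,b_2,b_3,\kappa)$ yields a barrier through
$$B_{t+1}=\min\Big\{1,\frac{\kappa^{T-t}\widetilde B(\cdot,t)+b_3\sum_{j<T-t}\kappa^j}{b_2}\Big\},\qquad 0\le t<T,$$
with $B_0$ equal to its certified failure bound.

The *exact risk* is defined by $V_H=Y$ and $V_t(z)=\int V_{t+1}\,dP_t(\cdot\mid z)$. It is a barrier with $V_0=p$. Set
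$$L=L_V,\qquad C(P)=\frac H\varepsilon+\frac{L^2}{\varepsilon^2}.$$
For $B=V$, orthogonality of martingale increments and Cauchy–Schwarz give
$$\mathbb E\sum_{t<H}\sigma_t(Z_t)^2=p(1-p),\qquad L^2\le Hp(1-p),\qquad C(P)\le\frac{H\delta}{\varepsilon^2}.\tag{2}$$

**Definition 4 (Information radius).** Let
$$r^*(P)=\inf_{P':\,p(P')>\delta}\ \sup_{t,z}\ \mathrm{KL}\big(P_t(\cdot\mid z)\,\|\,P'_t(\cdot\mid z)\big).$$

**Theorem 1 (Ideal certification cost).** *The radius $r^*(P)$ is positive. Any sound verifier that accepts $P$ with probability $a\ge\beta$ satisfies*
$$\mathbb E_PQ\ge\frac{\mathrm{kl}(a,\beta)}{r^*(P)},$$
*even if it may query arbitrary states. In particular, $Q_\beta^*(P)\ge\ln(1/\beta)/r^*(P)$. If the state spaces are finite, then*
$$\lim_{\beta\to0}\frac{Q^*_\beta(P)}{\ln(1/\beta)}=\frac1{r^*(P)}.$$

For finite systems, $r^*$ can be computed by robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Put $V^r_H=Y$ and
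$$V^r_t(z)=\sup\Big\{\int V^r_{t+1}\,d\mu:\ \mathrm{KL}(P_t(\cdot\mid z)\,\|\,\mu)\le r\Big\}.$$
Then $r^*=\inf\{r:V_0^r>\delta\}$. The next lemma relates this radius to volatility on any state space.

**Lemma 1 (Radius bound).** *Every system with $p<\delta$ satisfies $r^*(P)\le26/C(P)$.*

The test that attains the limit in Theorem 1 visits every reachable state and uses the entire kernel as advice. The following section removes both requirements.

## 4 Data-Driven Barrier Verification

### 4.1 Auditing a transition

The verifier must spend many samples at volatile states and very few elsewhere. A barrier does not reveal which states are volatile, and a pilot estimate can be too expensive. If the barrier jumps with probability $\sigma^2$, seeing a single jump takes about $\sigma^{-2}$ samples.

We instead resample a transition for as long as the sum of the observed barrier increments exceeds a random threshold.

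**Lemma 2 (Ballot audit).** *Let $\xi_1,\xi_2,\dots\in[-1,1]$ be i.i.d. with mean $d$ and standard deviation $\sigma$. Let $S_n=\xi_1+\dots+\xi_n$, let $U$ be independent and uniform on $[0,1]$, and put $\tau=\inf\{n\ge1:S_n\le U\}$. Then*
$$\mathbb P(\tau>n)=\mathbb E(S_n/n)^+\le d^++\frac{\sigma}{2\sqrt n}\quad(n\ge1),\qquad \mathbb P(\tau=\infty)=d^+.$$

An audit thus runs forever with probability equal to the violation of the drift condition. When the condition holds, the expected effort beyond the first sample, up to any fixed cutoff, is at most proportional to $\sigma$.

### 4.2 Auditing episodes

Attach an audit to every transition of an episode. At time $t$, its increments are $B_{t+1}(Z')-B_t(Z_t)$. The first successor $Z'$ is the episode's own next state. Later successors are fresh queries at $(t,Z_t)$, and all thresholds are independent. An audit is *open* after $n$ samples if $\tau>n$. An episode is open if any of its audits is.

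**Lemma 3 (From audits to failure).** *For any system and witness function, let $q_\infty$ be the probability that an episode stays open forever. Then $p\le B_0+2q_\infty$.*

Suppose $\varepsilon_B:=\delta-B_0>0$. Choose integers $N>k\ge2$ such that
$$\mathbb P\big(\mathrm{Bin}(N,\varepsilon_B/2)\le k\big)\le\beta.\tag{3}$$
The *default choice* is $k=\lceil4\ln(1/\beta)\rceil$ and $N=\lceil4k/\varepsilon_B\rceil$.

> **Algorithm 1: Ballot verification**
>
> **Input:** a witness function $B$ and integers $(N,k)$ satisfying (3).
>
> 1. **First round.** Simulate $N$ independent episodes. Start an audit at every transition, using that transition as its first sample.
> 2. **Later rounds.** While more than $k$ episodes are open, give each open audit one further sample.
>
> **Return:** accept when at most $k$ episodes are open.

The procedure may be abandoned at any time with an inconclusive result. Put $C_B=H/\varepsilon_B+L_B^2/\varepsilon_B^2$.

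**Theorem 2 (Ballot certificate).** *Let $B$ be any witness function with $\varepsilon_B>0$.*

*(a) Algorithm 1 is sound, and the default choice satisfies (3).*

*(b) If $B$ is a barrier for $P$, the algorithm accepts almost surely and*
$$\mathbb E_PQ\le NH+\frac{N^2L_B^2}{\sqrt{k(k-1)}}.\tag{4}$$
*With the default choice, this is at most $100\,C_B\ln(1/\beta)$.*

*(c) Suppose only that $R_B\le\varepsilon_B/32$, and use the default choice. With probability at least $1-\beta$, the algorithm accepts within $1+\lfloor256L_B^2/\varepsilon_B^2\rfloor$ rounds. These rounds use at most $500\,C_B\ln(1/\beta)$ queries in expectation.*

Part (c) allows learned witnesses with small drift violations. The algorithm is told neither $L_B$ nor $R_B$.

### 4.3 The value of the witness

Taking $B=V$ now solves Problem 1 up to an absolute constant.

**Theorem 3 (Barriers are optimal witnesses).** *For every system with $p=\delta-\varepsilon<\delta$,*
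$$\frac1{26}\Big(\frac H\varepsilon+\frac{L^2}{\varepsilon^2}\Big)\ln\frac1\beta\ \le\ Q^*_\beta(P)\ \le\ 100\Big(\frac H\varepsilon+\frac{L^2}{\varepsilon^2}\Big)\ln\frac1\beta.$$
*Algorithm 1 attains the upper bound when its only advice is the barrier $V$.*

It remains to show that restarts alone cannot produce this saving. We model the absence of a witness by requiring one verifier to serve a whole family of systems.

**Theorem 4 (Separation from witness-free verification).** *Let $H\ge2$, and let $p=\delta-\varepsilon\in(0,\delta)$ be rational. There is a finite family of finite systems, each with failure probability $p$ and $L^2=p(1-p)$, with the following property. Every sound verifier that accepts all members almost surely satisfies, on some member,*
$$\mathbb EQ>\frac{H\delta}{16\varepsilon^2}\ln\frac1\beta.$$

When $H\ge\delta/\varepsilon$, each member can be certified with its barrier in at most $200(H/\varepsilon)\ln(1/\beta)$ expected queries. The witness then saves a factor of order $\delta/\varepsilon$. This order is maximal, because direct testing costs $O(H\delta\varepsilon^{-2}\ln(1/\beta))$ on every system and $C(P)\ge H/\varepsilon$.

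## 5 Case Studies

We evaluate the characterization analytically on three classes of systems. No simulation experiments are reported.

**Randomness at reset.** If only the first transition is random, then $L^2=p(1-p)$, and the horizon disappears from the $\varepsilon^{-2}$ term. This class contains the MuJoCo settings of Taheri et al. (2026) when the deployed policy is deterministic.

The table takes $T=1000$, $\delta=0.1$ and $\beta=10^{-3}$. The direct-testing entry is the lower bound $H\ln(1/\beta)/\mathrm{kl}(p,\delta)$ on the expected queries of direct tests that accept almost surely. The last column evaluates (4) with $B=V$.

| $p$ | Direct testing | $(N,k)$ | Algorithm 1 |
|---|---|---|---|
| $0.09$ | $\ge1.2\times10^7$ | $(2250,2)$ | $\le2.6\times10^6$ |
| $0.099$ | $\ge1.2\times10^9$ | $(22500,2)$ | $\le5.5\times10^7$ |

**Sparse attacks on a loop with bounded memory.** Let independent random inputs $w(s)$ act at every step, shared by the two branches. Let the precommitted perturbation $\Delta_s$ be nonzero at no more than $K$ times, where $K\ge1$. Suppose the reward at time $t$ is a function of $x(0)$ and $(w(s),\Delta_s)_{t-m<s\le t}$, as in an unsaturated linear loop under deadbeat control.

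The return gap then depends on $w(s)$ only if $|s-t|<m$ for some attack time $t$. Revealing any other input leaves the conditional failure probability unchanged. Including the reset, at most $1+K(2m-1)\le2Km$ transitions have nonzero volatility. By (2) and Cauchy–Schwarz, $L^2\le2Km\,p(1-p)$, so
$$Q^*_\beta(P)=O\Big(\big(T/\varepsilon+Km\delta/\varepsilon^2\big)\ln(1/\beta)\Big).$$

**Constant hazard.** Suppose each transition is fatal with probability $h$, and there is no other failure. Before failure, $\sigma_t=(1-h)^{H-t-1}\sqrt{h(1-h)}$. Hence $L=H(1-p)\sqrt{h/(1-h)}$. Since $Hh\ge p$, we have $L^2\ge Hp/4$ and $C(P)\ge H\delta/(4\varepsilon^2)$. No witness improves on direct testing here by more than a constant.

## 6 Discussion

**When a witness helps.** The term $H/\varepsilon$ pays for excluding overlooked fatal transitions. The term $L^2/\varepsilon^2$ pays for measuring the transitions that move the risk. A witness gives a substantial saving over direct testing exactly when $\varepsilon\ll\delta$ and $L^2\ll H\delta$. The first condition holds for policies close to their reliability target.

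**Synthesis and verification.** We count only verification queries. Learning a barrier from the same simulator and then checking it is itself a witness-free procedure, so Theorem 4 applies to the combined cost. The saving is relevant when a developer supplies the witness to an auditor, when it comes from a cheap surrogate, or when it is reused.

**Scope.** Optimality is among verifiers that treat the augmented chain as a black box, as both FoSeRL and direct testing do. Trusted structural knowledge, such as reward bounds combined with discounting, can permit cheaper tests. Our barriers may depend on the sampled attack, which FoSeRL's common barrier does not. Finally, the guarantee concerns a declared attack law, or one fixed attack, and does not cover all admissible attacks simultaneously.

## References

- S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008.
- K. Ariu, P.-A. Wang, A. Proutiere and K. Abe. Policy testing in Markov decision processes. Preprint, 2025.
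- Z. Cao, T. Wu, W. Cui, L. Ong and B. Xue. Anytime-valid runtime monitoring of learned barrier certificates. arXiv:2610.27726, 2026.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- A. Gandy and P. Rubin-Delanchy. An algorithm to compute the power of Monte Carlo tests with guaranteed precision. *Ann. Statist.*, 2013.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. Giacobbe, T. A. Henzinger, K. Kueffner, E. Yu and Đ. Žikelić. Runtime monitoring of supermartingale certificates. arXiv:2610.19701, 2026.
- S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 2002.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.*, 1954.
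- S. Mukherjee, J. P. Hanna and R. Nowak. ReVar: Strengthening policy evaluation via reduced variance sampling. *UAI*, 2022.
- J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 1934.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- S. Prajna, A. Jadbabaie and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Autom. Control*, 2007.
- F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 1956.
- S. Taheri, D. K. Ganguly, J. Křetínský and M. Zamani. FoSeRL: Formal sequential robustness certification for reinforcement learning policies. arXiv:2610.04754, 2026.
- L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, 1967.
- R. Yanambaka Venkata, D. McBride, T. Sequeira and Md. Al Amin. Clean sheets and checkpoints: Evidence complexity for certifying sequential agent risk. arXiv:2610.39124, 2026.
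- H. L. S. Younes and R. G. Simmons. Probabilistic verification of discrete event systems using acceptance sampling. *CAV*, 2002.

## A Proofs

### A.1 Proof of Theorem 1

**Lower bound.** Let $p(P')>\delta$, and suppose every one-step divergence in Definition 4 is at most $r<\infty$. The chain rule for one episode and data processing give
$$\mathrm{kl}(p,\delta)\le\mathrm{kl}(p,p(P'))\le Hr.$$
Thus $r^*>0$. Lemma 1 shows that $r^*<\infty$.

Record the verifier's internal randomness and the answers to its first $\min\{Q,n\}$ queries. By the chain rule, the divergence between the laws of this record under $P$ and $P'$ is at most $r\,\mathbb E_PQ$. The record determines whether the verifier accepts within $n$ queries.

Let $a'\le\beta$ be the acceptance probability under $P'$. Apply data processing, let $n\to\infty$, and use lower semicontinuity to obtain
$$\mathrm{kl}(a,\beta)\le\mathrm{kl}(a,a')\le r\,\mathbb E_PQ.$$
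Taking the infimum over $r$ proves the bound. The case $a=1$ uses $\mathrm{kl}(1,\beta)=\ln(1/\beta)$.

**An optimal allocation.** Suppose the spaces are finite. Let $I$ be the set of pairs $i=(t,z)$, $t<H$, that $P$ reaches with positive probability. Write $P_i$ for the corresponding transition law, and define
$$\mathcal K=\big\{u\in\mathbb R^I:\ \text{some }P'\text{ has }p(P')>\delta\text{ and }\mathrm{KL}(P_i\|P_i')\le u_i\text{ for all }i\in I\big\}.$$
This set is nonempty. We show that it is convex.

Let $P',P''$ witness $u',u''\in\mathcal K$, and let $0<\lambda<1$. At $i\in I$, give each $y\in\operatorname{supp}P_i$ the mass
$$P_i'(y)^\lambda P_i''(y)^{1-\lambda}.$$
These masses sum to at most one by Hölder's inequality. Add the remainder to $\dagger$, and keep the kernels of $P$ outside $I$. Call the resulting system $\bar P$. Then
$$\mathrm{KL}(P_i\|\bar P_i)\le\lambda u_i'+(1-\lambda)u_i''.$$
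A non-failing path of $\bar P$ avoids $\dagger$ and uses only transitions supported by $P$. Its probability is therefore the weighted geometric mean of its probabilities under $P'$ and $P''$. Hölder's inequality over paths gives
$$1-p(\bar P)\le(1-p(P'))^\lambda(1-p(P''))^{1-\lambda}<1-\delta.$$
This proves convexity.

Taking $P'=P''$ in this construction also shows that $\max_iu_i\ge r^*$ on $\mathcal K$, since $\bar P$ agrees with $P$ outside $I$. We can therefore separate $\mathcal K$ from the open orthant $\{u:u_i<r^*\text{ for all }i\}$ by a hyperplane. The orthant is unbounded in every negative direction, so the normal is nonnegative. Normalizing it gives a probability vector $w$ with
$$\sum_iw_iu_i\ge r^*\qquad\text{for all }u\in\mathcal K.\tag{5}$$

**A matching test.** First run episodes until every $i\in I$ has been visited. Under $P$, this has finite expected cost independent of $\beta$.

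Fix a small $\eta>0$. An *attempt of size* $n\ge1/\eta$ draws $n_i=\lceil n(w_i+\eta)\rceil$ fresh successors at each $i$. It uses at most $n(1+2\eta|I|)$ queries. It passes if the successor counts satisfy
$$(1-\eta)n_iP_i(y)\le N_i(y)\le(1+\eta)n_iP_i(y)\qquad\text{for all }i,y.$$
Under $P$, the probability of passing tends to one as $n\to\infty$.

Now let $p(P')>\delta$. If some $\mathrm{KL}(P_i\|P_i')$ is infinite, passing is impossible. Otherwise, let $h$ be the largest entropy of the laws $P_i$. On every passing outcome, the count bounds and (5) give
$$\sum_{i,y}N_i(y)\ln\frac{P_i'(y)}{P_i(y)}
\le\sum_in_i\big[-(1-\eta)\mathrm{KL}(P_i\|P_i')+2\eta h\big]\le-nr_\eta,$$
where
$$r_\eta=(1-\eta)r^*-2\eta h(1+2\eta|I|).$$
This is positive for small $\eta$, and the attempt passes under $P'$ with probability at most $e^{-nr_\eta}$.

For sufficiently small $\beta$, run attempts $j=1,2,\dots$ of sizes $\lceil\ln(2^j/\beta)/r_\eta\rceil$ and accept at the first pass. A union bound proves soundness. Under $P$, the probability that an attempt fails tends to zero uniformly in $j$ as $\beta\to0$, and the sizes grow linearly in $j$. The verifier therefore accepts almost surely, with expected cost at most
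$$(1+o(1))\,\frac{1+2\eta|I|}{r_\eta}\ln\frac1\beta.$$
Letting $\eta\to0$ completes the proof. ∎

### A.2 Proof of Lemma 1

We construct one alternative system for each term of $C(P)$.

**Rare fatal transitions.** Put $r=2\varepsilon/H$. Let each transition follow $P$ with probability $e^{-r}$ and move to $\dagger$ otherwise. Each one-step divergence is at most $r$. The probability of not failing is $(1-p)e^{-2\varepsilon}$. This is less than $1-\delta$, because
$$\ln\frac{1-p}{1-\delta}<\frac{\varepsilon}{1-\delta}\le2\varepsilon.$$
Hence
$$r^*\le2\varepsilon/H.\tag{6}$$
If $L^2\le12H\varepsilon$, then $C(P)\le13H/\varepsilon$, and the lemma follows.

**Small tilts.** Suppose $L^2>12H\varepsilon$, and put $\theta=2\varepsilon/L$. Then $H\theta^2<1$ and $3\theta H<L/2$.

Let $\sigma_t$ be the volatility of $V$. At each state with $\sigma_t(z)\ge2\theta$, define
$$P_t'(dy\mid z)=(1+g_{t,z}(y))\,P_t(dy\mid z),\qquad g_{t,z}(y)=\theta\,\frac{V_{t+1}(y)-V_t(z)}{\sigma_t(z)}.$$
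Leave the other transitions unchanged. Under $P_t(\cdot\mid z)$, the function $g_{t,z}$ has mean zero, second moment $\theta^2$, and absolute value at most $1/2$. Thus $P'$ is a system. Since $-\ln(1+g)\le-g+g^2$ for $g\ge-1/2$, every one-step divergence is at most $\theta^2$.

Under $P'$, the drift of $V$ is $\theta\sigma_t$ at modified states and zero elsewhere. Telescoping gives
$$p(P')-p=\theta\,\mathbb E_{P'}A,\qquad A=\sum_{t<H}\sigma_t(Z_t)\mathbf 1\{\sigma_t(Z_t)\ge2\theta\}.$$
We have $\mathbb E_PA\ge L-2\theta H$. By (2) and Cauchy–Schwarz, $\mathbb E_PA^2\le H/4$.

The likelihood ratio $\Lambda=dP'/dP$ of an episode satisfies
$$\mathbb E_P(\Lambda-1)^2\le(1+\theta^2)^H-1\le2H\theta^2.$$
Another application of Cauchy–Schwarz yields $|\mathbb E_{P'}A-\mathbb E_PA|\le\theta H$. Therefore
$$p(P')-p\ge\theta(L-3\theta H)>\theta L/2=\varepsilon.$$
It follows that $r^*\le4\varepsilon^2/L^2$. Together with (6), this gives $r^*C(P)\le6$. ∎

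### A.3 Proof of Lemma 2

Since $S_1\le1$, integrating over $U$ gives
$$\mathbb P(\tau>n)=\mathbb E\Big(\min_{1\le j\le n}S_j\Big)^+.\tag{7}$$
We include the classical cyclic argument that evaluates this expectation.

Extend real numbers $a_1,\dots,a_n$ periodically, and let $s_0=0,s_1,s_2,\dots$ be the partial sums. We claim that
$$\sum_{i=0}^{n-1}\Big(\min_{i<j\le i+n}(s_j-s_i)\Big)^+=s_n^+.\tag{8}$$
If $s_n\le0$, every summand vanishes, as the choice $j=i+n$ shows.

Suppose $s_n>0$, and set $m_i=\min_{j\ge i}s_j$. Since $s_{j+n}=s_j+s_n$, we have $m_{i+1}=\min_{i<j\le i+n}s_j$. Also $m_i=\min\{s_i,m_{i+1}\}$. The $i$th summand is therefore $(m_{i+1}-s_i)^+=m_{i+1}-m_i$, and the sum is $m_n-m_0=s_n$.

Apply (8) to $\xi_1,\dots,\xi_n$. All cyclic shifts have the same law, so (7) equals $\mathbb ES_n^+/n$. Finally, Jensen's inequality and Cauchy–Schwarz give
$$d^+\le\mathbb E(S_n/n)^+\le d^++\tfrac12\mathbb E|S_n/n-d|\le d^++\frac\sigma{2\sqrt n}.$$
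Letting $n\to\infty$ proves the last assertion. ∎

### A.4 Proof of Lemma 3

For the analysis, supply every audit with an infinite sequence of successors. Let $\mathcal G_t$ be generated by $Z_0,\dots,Z_t$ and by all thresholds and samples of the audits at times before $t$. Given $\mathcal G_t$, the successors of audit $t$, starting with $Z_{t+1}$, are i.i.d. from $P_t(\cdot\mid Z_t)$.

Let $G_t\in\mathcal G_t$ be the event that all audits at times before $t$ eventually close. By Lemma 2,
$$\mathbb P(G_t\setminus G_{t+1})=\mathbb E\big[d_t(Z_t)^+\mathbf 1_{G_t}\big].$$
Since $B\ge0$ and $G_{t+1}\subseteq G_t$,
$$\begin{aligned}
\mathbb E\big[B_{t+1}(Z_{t+1})\mathbf 1_{G_{t+1}}\big]
&\le\mathbb E\big[(B_t(Z_t)+d_t(Z_t))\mathbf 1_{G_t}\big]\\
&\le\mathbb E\big[B_t(Z_t)\mathbf 1_{G_t}\big]+\mathbb P(G_t\setminus G_{t+1}).
\end{aligned}$$
Summing over $t$ gives $\mathbb E[Y(Z_H)\mathbf 1_{G_H}]\le B_0+q_\infty$. The complement of $G_H$ contributes at most another $q_\infty$ to $p$. ∎

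### A.5 Proof of Theorem 2

We again define all audits on infinite sample sequences. The $N$ audited episodes are then independent.

**(a)** If $p>\delta$, Lemma 3 gives $q_\infty>\varepsilon_B/2$. Acceptance in any round requires that at most $k$ episodes stay open forever. Their number has law $\mathrm{Bin}(N,q_\infty)$, so (3) proves soundness.

For the default choice, $\mu=N\varepsilon_B/2\ge2k$. The Chernoff bound gives
$$\mathbb P\big(\mathrm{Bin}(N,\varepsilon_B/2)\le k\big)\le e^{-\mu/8}\le e^{-k/4}\le\beta.$$
Since $k\ge12$ and $\varepsilon_B\le1/2$, this choice also satisfies
$$k\le5\ln(1/\beta),\qquad N\le4.1\,k/\varepsilon_B,\qquad\sqrt{k(k-1)}\ge0.9\,k.\tag{9}$$

**(b)** Let $O_i(n)$ count the audits of episode $i$ with $\tau>n$. Lemma 2 gives
$$\mathbb P(O_i(n)>0)\le\mathbb EO_i(n)\le R_B+\frac{L_B}{2\sqrt n}.\tag{10}$$
Assume $R_B=0$, and put $a=NL_B/2$ and $c=\sqrt{k(k-1)}$. Let $W_i(n)$ count the episodes $j\ne i$ with $O_j(n)>0$. It is independent of $O_i(n)$, and
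$$\mathbb P(W_i(n)\ge k)\le\frac{\mathbb E[W_i(n)(W_i(n)-1)]}{k(k-1)}\le\frac{a^2}{c^2n}.$$

Round $n+1$ occurs only if more than $k$ episodes are open after round $n$. It therefore uses at most $\sum_iO_i(n)\mathbf 1\{W_i(n)\ge k\}$ queries. The first round uses $NH$. Hence
$$\begin{aligned}
\mathbb EQ-NH
&\le\sum_{n\ge1}\frac a{\sqrt n}\min\Big\{1,\frac{a^2}{c^2n}\Big\}\\
&\le\int_0^\infty\frac a{\sqrt u}\min\Big\{1,\frac{a^2}{c^2u}\Big\}\,du=\frac{4a^2}c.
\end{aligned}$$
This is (4). Every round uses a query, so finite expected cost implies almost sure acceptance. With (9), the bound is at most
$$\big(21H/\varepsilon_B+95L_B^2/\varepsilon_B^2\big)\ln(1/\beta).$$

**(c)** Put $m=1+\lfloor256L_B^2/\varepsilon_B^2\rfloor$. By (10), an episode is open after round $m$ with probability at most $\varepsilon_B/16$. The probability that at least $k$ episodes are open is at most
$$\binom Nk\Big(\frac{\varepsilon_B}{16}\Big)^k\le\Big(\frac{4.1e}{16}\Big)^k\le e^{-k/4}\le\beta.$$
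Summing (10) over $1\le n<m$ bounds the expected cost of the first $m$ rounds by
$$NH+N\big((m-1)R_B+L_B\sqrt{m-1}\big)\le NH+24NL_B^2/\varepsilon_B.$$
By (9), this is at most $500\,C_B\ln(1/\beta)$. ∎

### A.6 Proof of Theorem 3

Theorem 1 and Lemma 1 give the lower bound. For $B=V$ we have $R_B=0$, $\varepsilon_B=\varepsilon$ and $C_B=C(P)$. Parts (a) and (b) of Theorem 2 give the upper bound. ∎

### A.7 Proof of Theorem 4

For $f:\{1,\dots,n\}\to\{0,1\}$, define a system $P^f$ as follows. The first transition draws a uniform seed $j$. The next $H-2$ transitions retain it. The last transition fails exactly when $f(j)=1$.

Let $\mathcal F_n$ consist of the systems for which $f$ has mean $p$. Only the first transition is random, so each member has $L^2=p(1-p)$.

Put $q=H\delta\ln(1/\beta)/(16\varepsilon^2)$. By (1) and $\beta\le1/16$,
$$\frac{2q}H\,\mathrm{kl}(p,\delta)\le\tfrac14\ln\frac1\beta<\mathrm{kl}(\tfrac12,\beta).$$
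Set $\ell=\lfloor2q/H\rfloor$. By continuity, we can choose a rational $p'\in(\delta,1)$ with
$$\ell\,\mathrm{kl}(p,p')<\mathrm{kl}(\tfrac12,\beta).$$

Take $n$ such that $pn$ and $p'n$ are integers. Let $\mu_n$ and $\mu_n'$ be the laws of $\ell$ ordered draws without replacement from $n$ bits of mean $p$ and $p'$, respectively. As $n\to\infty$, their divergence tends to $\ell\,\mathrm{kl}(p,p')$. Fix $n$ so large that
$$\mathrm{KL}(\mu_n\|\mu_n')<\mathrm{kl}(\tfrac12,\beta).\tag{11}$$

Suppose a sound verifier accepts every member of $\mathcal F_n$ almost surely with expected cost at most $q$. Stop it inconclusively if it tries to exceed $2q$ queries. It remains sound, and by Markov's inequality it accepts each member with probability at least $1/2$.

Under Assumption 1, reading $f(j)$ requires a root query that returned $j$, followed by a query at $(t,j)$ for each $1\le t<H$. These $H$ queries are distinct for distinct seeds. The stopped verifier therefore reads at most $\ell$ values of $f$, and none of its other answers depends on $f$.

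Draw $f$ uniformly among the functions of mean $p$, or among those of mean $p'$. However the verifier chooses the seeds, the successive new values of $f$ are draws without replacement. Its decision is thus the same randomized function of a sample from $\mu_n$ or from $\mu_n'$. It accepts with probability at least $1/2$ in the first case and at most $\beta$ in the second. Data processing contradicts (11). ∎
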